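# MINIMAX-OPTIMAL REGRESSION WITH CYCLIC OBLIQUE FORESTS REQUIRES MIDPOINT CUTS ALONG A BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cyclic oblique forest cuts $[0,1]^d$ along $q\ge d$ directions in turn, each time at a fraction $\alpha$ of the cell's width, down to a common depth. It is known to be minimax optimal when $q=d$ and $\alpha=1/2$. We ask whether any other choice is optimal, and prove that for regression none is. For every other set of pairwise nonparallel directions and every other split fraction, the worst-case integrated squared error exceeds the minimax rate by a power of the sample size. This holds in every dimension, for every Hölder smoothness, and for all depths, ridge parameters, and numbers of trees. The proof rests on a rigidity theorem: if all recursive cuts of a convex body bisect volume, then they are midpoint cuts along a basis. We compute the exponent exactly in a planar example. Finally, we show that stopping each direction at a target width restores the minimax rate for all directions and split fractions, in both regression and multiclass classification.

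## 1 INTRODUCTION

Oblique forests split on linear combinations of features, and so can use more splitting directions than there are coordinates. The cyclic oblique forest of Anonymous (2026) visits $q\ge d$ fixed directions in turn and fits a regularized polynomial in each leaf. With midpoint cuts, its squared error over a Hölder class of order $s$ is $\mathcal O(n^{-2s/(2s+q)})$. This is the minimax rate of Stone (1982) when $q=d$. When $q>d$, the analysis credits each cut with shrinking only one of the $q$ widths of a cell, although it may shrink several. The bound therefore leaves a question open: does a redundant direction have a real cost, or is some redundant set, such as a symmetric tight frame, as good as a basis?

As an example, take the planar directions $(1,0)^\top$, $(0,1)^\top$, and $(1,1)^\top/\sqrt2$, and cut the unit square along its diagonal first. All later cells are scaled copies of finitely many polygons, so no cell becomes elongated. However, a midpoint cut divides the area of a triangular cell in the ratio $1:3$. These imbalances accumulate, and the best rate for Lipschitz functions turns out to be $n^{-0.4517\ldots}$. It lies strictly between the known bound $n^{-2/5}$ and the minimax rate $n^{-1/2}$.

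For general directions, finding an unbalanced cut is not enough. Such cuts occur near the boundary even for an oblique basis, where they do not affect the rate. Moreover, the cells may take infinitely many shapes and might approach shapes that every cut bisects. One must also exclude the possibility that averaging over splitting orders repairs the imbalance.

Earlier negative results for purely randomized forests mainly concern random coordinate selection. Centered forests miss the minimax rate (Klusowski, 2021), and Bettinger et al. (2026a;b) trace the losses of centered and uniform trees to elongated cells. The obstruction studied here is present even when all cells have bounded aspect ratio. On the positive side, random tessellation forests attain minimax rates with arbitrarily many directions (O'Reilly & Tran, 2024), and balanced aspect ratio trees use extra directions to improve cell shapes (Duncan et al., 2001).

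The closest geometric work concerns the splitting procedure of Kakutani (1976). Smilansky (2020) contrasts refinement by generation with refinement by size for substitution schemes with finitely many tile shapes. Our planar example is such a scheme, and our results for $d=1$ reflect the known imbalance of Kakutani's generations when $\alpha\ne1/2$. The general problem has no given finite list of shapes. To our knowledge, no lower bound specific to cyclic oblique forests was previously known. Table 1 compares the available guarantees.

Table 1: **Integrated squared error of oblique forests.**

| Reference | Construction | Smoothness | Bound |
|---|---|---|---|
| O'Reilly & Tran (2024)† | Random tessellation | $0<s\le2$ | $\lesssim n^{-2s/(2s+d)}$ |
| Anonymous (2026) | Cyclic, $\alpha=1/2$, $q\ge d$ | $s>0$ | $\lesssim n^{-2s/(2s+q)}$ |
| **This work** | Cyclic, $q>d$ or $\alpha<1/2$ | $s>0$ | $\gtrsim n^{-2s/(2s+d)+\varepsilon}$ |
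| **This work** | Width-stopped, any $q$ and $\alpha$ | $s>0$ | $\lesssim n^{-2s/(2s+d)}$ |

† requires design and boundary conditions when $s>1$.

Our contributions are as follows:

- **Rigidity of cyclic cuts.** Only midpoint cuts along a basis can bisect volume at every node. In all other cases, leaf volumes become unequal at an exponential rate.
- **A characterization of minimax optimality.** The regression forest is minimax optimal if and only if $q=d$ and $\alpha=1/2$. Otherwise the loss is polynomial under every tuning.
- **An optimal stopping rule.** Stopping by width removes the loss for every $q$ and $\alpha$. It also improves the known margin-dependent classification bound.
- **An exact exponent.** We solve the three-direction example above.

### 1.1 Notation

A convex body is a compact convex set with nonempty interior. We write $|A|$ for volume, $\#I$ for cardinality, and $\|\cdot\|$ for the Euclidean, operator, or $L_2([0,1]^d)$ norm according to its argument. For a unit vector $\mathbf v$, the width of $K$ is $w_{\mathbf v}(K)=\max_K\mathbf v^\top\mathbf x-\min_K\mathbf v^\top\mathbf x$.

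For $s=\kappa+\beta$ with $\kappa\in\mathbb N_0$ and $\beta\in(0,1]$, the class $\mathcal C^{\kappa,\beta}$ consists of functions whose derivatives up to order $\kappa$ are bounded by $L$, and whose derivatives of order $\kappa$ are $\beta$-Hölder with constant $L$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the directions, on $\alpha$, and on the fixed model parameters. They never depend on the sample size or the tuning parameters $p,\lambda,M,h$ defined below.

## 2 CYCLIC OBLIQUE FOREST

We recall the construction of Anonymous (2026). A *scheme* $(B,\alpha)$ consists of a fraction $\alpha\in(0,1/2]$ and pairwise nonparallel unit vectors $B=(\mathbf b_1,\dots,\mathbf b_q)$ spanning $\mathbb R^d$. We call it *dyadic* if $q=d$ and $\alpha=1/2$.

For a convex body $K$, let $l_j(K)$ and $u_j(K)$ be the minimum and maximum of $\mathbf b_j^\top\mathbf x$ on $K$, and put $w_j=u_j-l_j$. *Cut $j$* divides $K$ into a lower and an upper child along the hyperplane
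$$\mathbf b_j^\top\mathbf x=l_j(K)+\alpha w_j(K).$$
We take cells to be closed, since their boundaries are null sets. Cuts are applied in a cyclic order. Each cell is understood to carry this order and the index of its next cut. Let $\Pi_k(K)$ denote its $2^k$ descendants $k$ levels below. For the cube cut in the order given by a permutation $T$, we write $\Pi_k^T$.

The data are $n$ independent copies of $(\mathbf X,Y)$, where
$$\mathbf X\sim\mathrm{Unif}([0,1]^d),\quad Y=f(\mathbf X)+\xi,\quad f\in\mathcal C^{\kappa,\beta},\quad \mathbb E[\xi\mid\mathbf X]=0,\quad\mathbb E[\xi^2\mid\mathbf X]\le\sigma^2,\tag{1}$$
and $L,\sigma>0$ are fixed. A tree is specified by $\Theta=(I,T)$. Here $I$ is a uniform subsample of size $n'\asymp n$ and $T$ is a uniform permutation, drawn independently of each other and of the data.

On a leaf $A\in\Pi_p^T$, let $\boldsymbol\phi_A$ be a basis of the $D$-dimensional space of polynomials of degree at most $\kappa$. It is orthonormal for the uniform law on $A$ and has first entry $1$. With $I_A=\{i\in I:\mathbf X_i\in A\}$, $J=\mathrm{diag}(0,1,\dots,1)$, and $\lambda>0$, set
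$$\widetilde{\boldsymbol\omega}_A=\arg\min_{\boldsymbol\omega}\Big\{\frac1{\#I_A}\sum_{i\in I_A}\big(Y_i-\boldsymbol\phi_A(\mathbf X_i)^\top\boldsymbol\omega\big)^2+\lambda\boldsymbol\omega^\top J\boldsymbol\omega\Big\}.$$
Let $\widehat{\boldsymbol\omega}_A$ be its projection onto the ball of radius $\max\{1,L\}$. The tree predicts $\widehat f(\mathbf x,\Theta)=\boldsymbol\phi_A(\mathbf x)^\top\widehat{\boldsymbol\omega}_A$. On an empty leaf it predicts the mean response over $I$, and $\widehat{\boldsymbol\omega}_A$ denotes the coefficient vector of that constant. The forest $\widehat f_M$ averages $M$ trees with independent randomizations. Its worst-case risk is
$$\mathcal R_n(p,\lambda,M)=\sup\,\mathbb E\|\widehat f_M-f\|^2,$$
where the supremum runs over all functions and noise laws allowed by (1).

For classification with $\tau$ classes, the same fit is applied to each class indicator, and the coefficient matrix is projected onto the unit Frobenius ball. Each tree selects its highest score, and $\widehat g_M$ is the class with the most votes.

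## 3 THEORETICAL ANALYSIS

We first determine when cyclic cuts keep volumes equal. We then turn unequal volumes into a risk lower bound, and finally modify the stopping rule.

### 3.1 Rigidity of Leaf Volumes

Call a cell *balanced* if every cut in its infinite tree produces two children of equal volume.

**Theorem 3.1.** *A scheme admits a balanced convex body if and only if it is dyadic.*

The proof follows the cells that rest on a fixed facet orthogonal to $\mathbf b_j$. Balance prevents such a cell from narrowing as it leaves the facet. These cells fit together, so on average they can barely widen either. A rescaled limit is therefore a prism, and every other cut must be parallel to its axis.

A *$B$-polytope* is a convex body of the form $\{\mathbf x:l_j\le\mathbf b_j^\top\mathbf x\le u_j\text{ for all }j\}$. Its children are again $B$-polytopes. Each cycle multiplies every $w_j$ by at most $1-\alpha$, so diameters tend to zero. Hence every convex body has a descendant contained in its interior. Such a descendant is bounded only by cuts and is a $B$-polytope.

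**Theorem 3.2.** *Suppose that the scheme is not dyadic, and let $K_0$ be a $B$-polytope. There exist $C<\infty$ and $\rho\in(0,1)$ such that, for every descendant $K$ of $K_0$ and every $k\ge0$,*
$$\sum_{A\in\Pi_k(K)}\sqrt{|A|}\le C\rho^k\sqrt{2^k|K|}.\tag{2}$$

Equal volumes would make the left side equal to $\sqrt{2^k|K|}$. Inequality (2) implies that most of the volume of $K$ is carried by an exponentially small fraction of its descendants. It requires no general position assumption and no bound on aspect ratios.

### 3.2 Characterization of Minimax Optimality

Let $P_T$ be the orthogonal projection onto piecewise polynomials of degree at most $\kappa$ on $\Pi_p^T$. The next lemma shows that each splitting order constrains the risk of the whole forest.

**Lemma 3.3.** *There exist $C$ and $n_0$ such that the following holds for $n\ge n_0$, all $p,\lambda,M$, and every $T$. With $\mathcal R=\mathcal R_n(p,\lambda,M)$,*
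$$\sum_{A\in\Pi_p^T}\min\{|A|,1/n\}\le C\mathcal R,\tag{3}$$
$$\|f-P_Tf\|^2\le C\|f\|\sqrt{\mathcal R}\qquad\text{for all }f\in\mathcal C^{\kappa,\beta},\tag{4}$$
$$\sum_{A\in\Pi_p^T:\,|A|\ge v}|A|\le Cv^{-s/d}\sqrt{\mathcal R}\qquad\text{for all }v\in(0,1].\tag{5}$$
*The same bounds hold for a forest in which every tree uses the order $T$.*

By (5), a small risk requires most of the volume to lie in small leaves. By (3), it also limits the number of leaves of volume at least $1/n$. Theorem 3.2 makes these requirements incompatible at the minimax rate.

**Theorem 3.4.** *Fix $d\ge1$, $s>0$, and a scheme that is not dyadic. There exists $\varepsilon=\varepsilon(B,\alpha,s)>0$ such that, for all sufficiently large $n$,*
$$\inf_{p\in\mathbb N_0,\ \lambda>0,\ M\ge1}\mathcal R_n(p,\lambda,M)\ge n^{-\frac{2s}{2s+d}+\varepsilon}.$$

For dyadic schemes, Anonymous (2026, Theorem A.11) bounds this infimum by $\mathcal O(n^{-2s/(2s+d)})$. Thus the regression forest is minimax optimal **if and only if** $q=d$ and $\alpha=1/2$. No other scheme comes within a logarithmic factor. In particular, adding any one new direction to a basis destroys optimality.

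*Remark* 3.5. The proof never uses the relation between the fitted degree and $s$. Theorem 3.4 therefore holds for leaf polynomials of any fixed degree.

### 3.3 Minimax Rates under Width Stopping

Fix $h\in(0,1]$. The *width-stopped* tree cycles through the directions as before, but skips cut $j$ whenever $w_j(K)\le h$. It terminates after $\mathcal O(1+\log(1/h))$ cycles. The partition remains independent of the data, and leaf fitting and aggregation are unchanged.

Let $\eta_1,\dots,\eta_\tau$ be the conditional class probabilities, and let $\Delta(\mathbf x)$ be the gap between the two largest. Write $R$ for the misclassification risk and $g^*$ for a Bayes classifier.

**Theorem 3.6.** *For every scheme, all leaves of the width-stopped tree satisfy $\operatorname{diam}(A)\le Ch$ and $|A|\ge ch^d$. Choose $h=n^{-1/(2s+d)}$ and $0<\lambda\le h^s$. Then, for every $M\ge1$, under (1),*
$$\mathbb E\|\widehat f_M-f\|^2\lesssim n^{-2s/(2s+d)}.$$
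*In classification under uniform design, suppose that $\eta_c\in\mathcal C^{\kappa,\beta}$ for all $c$ and that $\mathbb P(\Delta(\mathbf X)\le t)\le C_{\rm margin}t^\gamma$ for some $\gamma\ge0$ and all $t>0$. Then*
$$\mathbb E[R(\widehat g_M)-R(g^*)]\lesssim n^{-s(1+\gamma)/(2s+d)}.$$

The geometric point is that a cut in a wide direction leaves every much smaller width exactly unchanged. Once leaf volumes are controlled, the classification bound follows by the plug-in argument of Audibert & Tsybakov (2007). Its exponent is $1+\gamma/2$ times the one obtained for dyadic schemes by Anonymous (2026, Theorem 3.11).

## 4 AN EXACTLY SOLVABLE EXAMPLE

We return to the three planar directions of the introduction, with $\alpha=1/2$, $\kappa=0$, and $\beta=1$. Let $T_0$ be an order that starts with the diagonal direction. Let $z=1.7702\ldots$ be the positive solution of $z+z^2+2z^3=16$, and put
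$$\vartheta=\frac{\log z}{\log(2z)}=0.4517\ldots.$$

**Proposition 4.1.** *The forest satisfies $\inf_{p,\lambda,M}\mathcal R_n\gtrsim n^{-\vartheta}$. If every tree uses the order $T_0$, then $\inf_{p,\lambda,M}\mathcal R_n\asymp n^{-\vartheta}$.*

Under $T_0$, all cells have uniformly bounded aspect ratio. The loss relative to $n^{-1/2}$ comes entirely from their unequal sizes.

## 5 DISCUSSION

Redundant directions and off-center cuts are costly when all branches stop at the same depth, and this cost disappears when they stop at the same width. Two questions remain open. First, our lower bounds concern squared error. We do not prove a converse for misclassification risk, which weights small leaves differently and involves voting instead of averaging. Second, $\varepsilon$ is obtained by compactness. It would be useful to compute it for general directions and to determine its behavior as $q$ grows.

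## AI USE STATEMENT

The question, proofs, and text of this paper were produced by a language model. The proofs have not been refereed or machine-checked.

# A APPENDIX

## A.1 AUXILIARY LEMMAS

We use three known facts about a convex body $K\subset\mathbb R^d$. See Schneider (2014) for the first two. The third follows from Carbery & Wright (2001); see Anonymous (2026, Lemma A.2).

- **(F1)** The centroid of $K$ is at distance at least $w_{\mathbf v}(K)/(d+1)$ from both supporting hyperplanes orthogonal to $\mathbf v$.
- **(F2)** The volumes of parallel hyperplane sections of $K$ form a log-concave function. If it is constant on its support, then $K$ is a prism, that is, the sum of one such section and a segment. These statements follow from the Brunn–Minkowski inequality and its equality case.
- **(F3)** $\sup_K\|\boldsymbol\phi_K\|$ is bounded by a constant depending only on $(\kappa,d)$.

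Cuts commute with translations and positive dilations. Since each cut meets the interior, the children depend continuously on the parent in the Hausdorff metric. Write $w_{\min}=\min_jw_j$ and $w_{\max}=\max_jw_j$. The *volume fraction* of a cut is the fraction of volume assigned to the lower child.

**Lemma A.1.** *(a) Each child of a convex body $K$ contains a translate of $\alpha K$.*

*(b) Let $\mathcal N\supseteq B$ be a finite set of unit vectors. There exists $C_0\ge1$ with the following property. If $K$ is a polytope with facet normals in $\pm\mathcal N$, $\mathbf v\in\mathcal N$, and $w_j(K)\ge C_0w_{\mathbf v}(K)$, then both children under cut $j$ have the same width as $K$ in direction $\mathbf v$.*

**Lemma A.2.** *Let $K_m$ be $B$-polytopes and let $\varnothing\ne\mathcal J\subseteq\{1,\dots,q\}$. Suppose that $w_j(K_m)\asymp1$ for $j\in\mathcal J$ and $w_j(K_m)\to\infty$ for $j\notin\mathcal J$. Let $\pi$ be the orthogonal projection onto $V=\operatorname{span}B_{\mathcal J}$, where $B_{\mathcal J}=(\mathbf b_j)_{j\in\mathcal J}$. For all large $m$:*

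*(a) $\pi K_m=\{\mathbf y\in V:l_j(K_m)\le\mathbf b_j^\top\mathbf y\le u_j(K_m)\text{ for }j\in\mathcal J\}$.*

*(b) Under a cut $j\in\mathcal J$, the children of $K_m$ project onto the children of $\pi K_m$, and the two volume fractions differ by $o(1)$.*

*(c) Under a cut $j\notin\mathcal J$, both children project onto $\pi K_m$.*

By Lemma A.1(a), the children satisfy the same hypotheses. Lemma A.2 can therefore be iterated along any fixed finite branch.

**Lemma A.3.** *Suppose that $\alpha=1/2$ and $q>d$. Define*
$$w_{\rm dep}(K)=\min\Big\{\max_{j\in\mathcal J}w_j(K):B_{\mathcal J}\text{ is linearly dependent}\Big\}.$$
*Then $w_{\rm dep}/w_{\min}$ is bounded over the descendants of any $B$-polytope.*

**Lemma A.4.** *Suppose that $(B,\alpha)$ is not dyadic. Let $K_m$ be descendants of a fixed $B$-polytope such that all cuts in the first $m$ levels below $K_m$ have volume fraction within $1/m$ of $1/2$. Then, for some $\mathcal J$, the scheme $(B_{\mathcal J},\alpha)$ on its span is not dyadic and admits a balanced convex body. If $w_{\max}(K_m)/w_{\min}(K_m)\to\infty$, then one can take $\#\mathcal J<q$.*

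For the last lemma, fix $I$ and a convex leaf $A$. Put $\nu_A=n'|A|$, $S=(\mathrm{Id}+\lambda J)^{-1}$, and
$$\boldsymbol\omega_A=\mathbb E[Y\boldsymbol\phi_A(\mathbf X)\mid\mathbf X\in A],\qquad\mathbf Z_A=\frac1{\nu_A}\sum_{i\in I_A}Y_i\boldsymbol\phi_A(\mathbf X_i).$$

**Lemma A.5.** *Suppose that $|Y|$ is bounded by a fixed constant. Uniformly in $A$ and $\lambda$, for every $r\ge1$,*
$$\mathbb E\|\widehat{\boldsymbol\omega}_A-S\boldsymbol\omega_A\|^r\le C_r\min\{1,\nu_A^{-r/2}\}.\tag{6}$$
*The same bound holds for the classification coefficients in Frobenius norm. If $f=0$ and $\nu_A\ge64$, then*
$$\mathbb E\|\widehat{\boldsymbol\omega}_A-S\mathbf Z_A\|^2\le C\nu_A^{-4/3}.\tag{7}$$

## A.2 PROOFS OF THE MAIN RESULTS

*Proof of Theorem 3.1.* In a dyadic scheme, every $B$-polytope is a parallelepiped and is balanced.

Suppose that the converse fails. Among counterexamples in all dimensions, choose one with the smallest $q$. Then $d\ge2$, because in dimension one we have $q=1$ and balance forces $\alpha=1/2$. Descendants of a balanced body are balanced, so there is a balanced $B$-polytope $K$. By Lemma A.4 and the minimality of $q$, the ratio $w_{\max}/w_{\min}$ is bounded over its descendants.

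Fix $j$. We show that $\alpha=1/2$ and that $\mathbf b_j$ is not in the span of the other directions. Since $j$ is arbitrary, the scheme is then dyadic, a contradiction.

We use the following observation. If $F$ is positive and nonincreasing on $(0,w)$, then
$$\int_0^{(1-\alpha)w}F=\int_{(1-\alpha)w}^wF\quad\Longrightarrow\quad\alpha=\tfrac12\text{ and }F\text{ is constant}.\tag{8}$$
Indeed, with $t_0=(1-\alpha)w$, the left integral is at least $(1-\alpha)wF(t_0)$ and the right integral is at most $\alpha wF(t_0)$. Equality must hold throughout.

**Step 1: cells along a facet.** Replace $K$ by a descendant that is the lower child of a cut $j$. Then $K$ has a facet in the hyperplane $\mathbf b_j^\top\mathbf x=u_j(K)$. For a descendant $A$ and $t\ge0$, define
$$F_A(t)=\operatorname{vol}_{d-1}\big(A\cap\{\mathbf b_j^\top\mathbf x=u_j(K)-t\}\big).$$
Since $A$ is a polytope, $F_A$ is a polynomial on some interval $[0,\delta)$. Call $A$ *attached* if $F_A(0)>0$, and in that case put $\mu_A=F_A'(0+)/F_A(0)$. By (F2), $e^{-\mu_At}F_A(t)$ is nonincreasing on $[0,w_j(A)]$.

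For each $k$, the identity $\sum_{A\in\Pi_k(K)}F_A=F_K$ holds almost everywhere, and hence on an interval $[0,\delta)$. A cell that is not attached has $F_A(0)=0$ and $F_A'(0+)\ge0$. Summing over the attached cells of $\Pi_k(K)$ therefore gives
$$\sum F_A(0)=F_K(0),\qquad\sum F_A(0)\mu_A\le F_K(0)\mu_K.\tag{9}$$

**Step 2: a balanced prism.** Let $k\to\infty$ through the depths at which the next cut is $j$. By (9), there is an attached $A_k\in\Pi_k(K)$ with $\mu_{A_k}\le\mu_K$. Center $A_k$ at its centroid and dilate it by $1/h_k$, where $h_k=w_j(A_k)\to0$. All widths of the resulting $B$-polytopes are bounded above and away from zero. By (F1), a subsequence converges to a $B$-polytope $P$ with $w_j(P)=1$. By continuity, $P$ is balanced with next cut $j$.

The section function of the rescaled $A_k$, measured from its top, becomes nonincreasing after multiplication by $e^{-\mu_Kh_kt}$. Section volumes converge for $t\in(0,1)$, so the section function of $P$ is nonincreasing. By (8), $\alpha=1/2$ and this function is constant. By (F2), $P$ is a prism with an axis $\mathbf a$, normalized by $\mathbf b_j^\top\mathbf a=1$.

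**Step 3: the other cuts are parallel to the axis.** Let $P'$ be the upper child of $P$. It is a prism of height $1/2$. Use the notation of Step 1 with $P'$ in place of $K$, so that $\mu_{P'}=0$. The cells of $\Pi_{q-1}(P')$ arise by applying each cut $i\ne j$ once, and their next cut is $j$.

Let $A\in\Pi_{q-1}(P')$ be attached. If $\mu_A<0$, then $F_A$ is strictly decreasing, contrary to (8). Thus $\mu_A\ge0$ for all attached cells, and (9) forces $\mu_A=0$. Hence $F_A$ is nonincreasing, and it is constant on $[0,w_j(A)]$ by (8).

In particular, $A$ has a bottom facet orthogonal to $\mathbf b_j$. None of the $q-1$ intervening cuts has this normal. The facet must therefore lie in the bottom facet of $P'$, so $w_j(A)=1/2$. By (9), the attached cells have total volume $F_{P'}(0)/2=|P'|$. Every cell of $\Pi_{q-1}(P')$ is therefore attached. By summation, every cell in levels $0,\dots,q-1$ below $P'$ has a constant positive section function on $(0,1/2)$.

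Suppose that a cell in one of the levels $0,\dots,q-2$ is a prism with top facet $E$ and axis $\mathbf a$, and is cut along $\mathbf b_i^\top\mathbf x=m$. Its lower child has section function
$$t\longmapsto\operatorname{vol}_{d-1}\big(E\cap\{\mathbf b_i^\top\mathbf x\le m+t\,\mathbf b_i^\top\mathbf a\}\big).$$
This function is constant and lies strictly between $0$ and $\operatorname{vol}_{d-1}(E)$. Since $E$ is convex, that is possible only if $\mathbf b_i^\top\mathbf a=0$. The children are then prisms with axis $\mathbf a$ as well. Induction from $P'$ gives $\mathbf b_i^\top\mathbf a=0$ for all $i\ne j$. Since $\mathbf b_j^\top\mathbf a=1$, the vector $\mathbf b_j$ is not in the span of the others. □

*Proof of Theorem 3.2.* By Lemma A.4 and Theorem 3.1, there is an integer $N$ with the following property. Every descendant $K$ of $K_0$ has, within its first $N$ levels, a cut whose volume fraction differs from $1/2$ by more than $1/N$. Define
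$$H_k(K)=\sum_{A\in\Pi_k(K)}\big(2^{-k}|A|/|K|\big)^{1/2}.$$
A cut with volume fraction $r$ multiplies the contribution of its cell by $(\sqrt r+\sqrt{1-r})/\sqrt2\le1$. This factor is bounded away from $1$ when $|r-1/2|>1/N$. By Lemma A.1(a), each cell in the first $N$ levels contributes at least $(\alpha^d/2)^{N/2}$. Hence $H_N(K)\le1-c$, uniformly in $K$. Finally,
$$H_{k+N}(K)=\sum_{A\in\Pi_k(K)}\big(2^{-k}|A|/|K|\big)^{1/2}H_N(A)\le(1-c)H_k(K).$$
Thus $H_k(K)\le(1-c)^{\lfloor k/N\rfloor}$, which proves (2). □

*Proof of Lemma 3.3.* Fix a constant $\Gamma\ge64$, to be chosen below. Call a leaf *light* if $\nu_A<\Gamma$ and *heavy* otherwise. Let $W$ be the maximum over $T$ of the total volume of light leaves, and let $N$ be the maximum over $T$ of the number of heavy leaves.

**Step 1: light leaves.** We show that $W\le C_\Gamma\mathcal R$ for large $n$. If $W>0$, then $\alpha^{dp}<\Gamma/n'$ by Lemma A.1(a). For large $n$, this forces all leaves of all orders to have diameter at most $1/6$.

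Choose a nonconstant $f\in\mathcal C^{\kappa,\beta}$ and $c_1>0$ with $0\le f\le c_1$ and $f=c_1$ on $\{x_1\le2/3\}$. Take $\xi=0$. At a point with $x_1\le1/2$, a nonempty leaf predicts exactly $c_1$, because the intercept is not penalized. An empty leaf predicts at most $c_1$. Given that it is empty, its expected deficit is at least $\int(c_1-f)>0$.

For large $n$, a light leaf is empty with probability $(1-|A|)^{n'}\ge e^{-2\Gamma}$. Therefore, if $x_1\le1/2$ and $\mathbf x$ lies in a light leaf of some order,
$$f(\mathbf x)-\mathbb E\widehat f_M(\mathbf x)\ge\frac{e^{-2\Gamma}}{q!}\int(c_1-f).$$
Square and integrate, and treat $x_1\ge1/2$ with the reflected function. This gives $W\le C_\Gamma\mathcal R$.

**Step 2: heavy leaves.** Take $f=0$ and let $\xi=\pm\sigma$ be a symmetric sign independent of $\mathbf X$. Define
$$k_T(\mathbf x,\mathbf y)=\sum_{A\in\Pi_p^T\text{ heavy}}\frac{\boldsymbol\phi_A(\mathbf x)^\top S\boldsymbol\phi_A(\mathbf y)}{|A|}\mathbf 1\{\mathbf x,\mathbf y\in A\},\qquad f^\circ(\cdot,\Theta)=\frac1{n'}\sum_{i\in I}Y_ik_T(\cdot,\mathbf X_i).$$
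Then $f^\circ=\boldsymbol\phi_A^\top S\mathbf Z_A$ on heavy leaves and $f^\circ=0$ on light leaves. The coefficients $\widehat{\boldsymbol\omega}_A$ are bounded, so (7) gives
$$\mathbb E\|\widehat f(\cdot,\Theta)-f^\circ(\cdot,\Theta)\|^2\le CW+C\Gamma^{-1/3}N/n,\tag{10}$$
with $C$ independent of $\Gamma$.

Let $\mathbb E_\Theta$ average over the randomization with the data fixed, and let $\bar k$ be the average of the $q!$ kernels $k_T$. Then $\mathbb E_\Theta f^\circ=n^{-1}\sum_{i=1}^nY_i\bar k(\cdot,\mathbf X_i)$. Each $k_T$ defines a positive semidefinite operator, so $\iint k_Tk_{T'}\ge0$. This operator fixes the indicator of each heavy leaf, so $\max_T\iint k_T^2\ge N$. Consequently,
$$\mathbb E\|\mathbb E_\Theta f^\circ\|^2=\frac{\sigma^2}n\iint\bar k^2\ge\frac{\sigma^2N}{(q!)^2n}.$$
Jensen's inequality gives $\mathbb E\|\mathbb E_\Theta\widehat f(\cdot,\Theta)\|^2\le\mathcal R$ for every $M$. Combining these bounds with (10),
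$$\frac{\sigma^2N}{(q!)^2n}\le2\mathcal R+2CW+2C\Gamma^{-1/3}\frac Nn.$$
Fix $\Gamma$ large enough to absorb the last term. Step 1 then yields $N/n\lesssim\mathcal R$. The left side of (3) is at most $W+N/n$, which proves (3).

**Step 3: approximation error.** Take any $f\in\mathcal C^{\kappa,\beta}$ and $\xi=0$. Define $S_Tf=\boldsymbol\phi_A^\top S\boldsymbol\omega_A$ on each $A\in\Pi_p^T$. The operator $S_T$ is self-adjoint and satisfies $0\preceq S_T\preceq P_T$. Let $\bar S$ be its average over $T$. By (6) and (3),
$$\|\mathbb E\widehat f_M-\bar Sf\|^2\le\mathbb E\|\widehat f(\cdot,\Theta)-S_Tf\|^2\lesssim\mathcal R.$$
Also $\|\mathbb E\widehat f_M-f\|^2\le\mathcal R$, so $\|f-\bar Sf\|\lesssim\sqrt{\mathcal R}$. For every $T$,
$$\frac1{q!}\|f-P_Tf\|^2\le\langle f,f-\bar Sf\rangle\lesssim\|f\|\sqrt{\mathcal R}.$$
This is (4).

**Step 4: large leaves.** Define $h$ by $v=2D(2h)^d$. Choose a smooth $\psi$, compactly supported in $(-1,1)^d$, with $\sum_{\mathbf z\in\mathbb Z^d}\psi(\mathbf x-\mathbf z)^2=1$. Put $\psi_{\mathbf z}(\mathbf x)=\psi(\mathbf x/h-\mathbf z)$ and
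$$f=c_2h^s\sum_{\mathbf z}\epsilon_{\mathbf z}\psi_{\mathbf z},$$
where the $\epsilon_{\mathbf z}$ are independent symmetric signs. The supports have bounded overlap. Hence, for a small fixed $c_2$, every realization belongs to $\mathcal C^{\kappa,\beta}$ and satisfies $\|f\|\lesssim h^s$.

We have $\mathbb E_\epsilon f(\mathbf x)^2=c_2^2h^{2s}$ for every $\mathbf x$. For a unit vector $g\in L_2$, Cauchy–Schwarz on each support gives
$$\mathbb E_\epsilon\langle f,g\rangle^2\le c_2^2h^{2s}(2h)^d\sum_{\mathbf z}\int\psi_{\mathbf z}^2g^2=c_2^2h^{2s}(2h)^d.$$
The projection $P_T$ has rank $D$ on each leaf. If $|A|\ge v$, it follows that
$$\mathbb E_\epsilon\int_A(f-P_Tf)^2\ge c_2^2h^{2s}\big(|A|-D(2h)^d\big)\ge\tfrac12c_2^2h^{2s}|A|.$$
Summing over these leaves and applying (4) proves (5). For a fixed order, the same proof applies with $q!$ replaced by $1$. □

*Proof of Theorem 3.4.* Fix an order $T$ and a cell $K_0\in\Pi^T_{p_0}$ that is a $B$-polytope. Let $\rho$ be given by Theorem 3.2 and put $a_0=2s/(2s+d)$. Choose $\theta>0$ with
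$$\theta d\log(1/\alpha)<\min\{a_0/4,\ a_0d/(4s)\},$$
and set
$$\varepsilon=\min\{a_0/2,\ a_0\theta\log(1/\rho)\},\qquad a=a_0-\varepsilon,\qquad k=\lfloor\theta\log n\rfloor.$$
Suppose that $\mathcal R=\mathcal R_n(p,\lambda,M)\le n^{-a}$. We derive a contradiction once $n$ exceeds a threshold independent of $p,\lambda,M$.

Put $v=C_1n^{-ad/(2s)}$ and $u=n^{-1+a_0/4}$. By (5), a large fixed $C_1$ ensures that leaves with $|A|\ge v$ have total volume at most $|K_0|/4$. A leaf with $|A|\le u$ satisfies $|A|\le nu\min\{|A|,1/n\}$. By (3), such leaves have total volume at most $Cnu\mathcal R\le Cn^{-a_0/4}$, which is at most $|K_0|/4$ for large $n$.

Some leaf has volume less than $v$, so $\alpha^{dp}<v\le C_1n^{-a_0d/(4s)}$. By the choice of $\theta$, for large $n$,
$$p\ge p_0+k,\qquad\alpha^{dk}u\ge1/n.$$
Call a leaf *regular* if it lies in $K_0$ and $u<|A|<v$. Regular leaves have total volume at least $|K_0|/2$. Let $\mathcal K$ be the set of their ancestors at depth $p-k$. Each $K\in\mathcal K$ has volume greater than $u$. By Lemma A.1(a), all $2^k$ leaves below it have volume at least $1/n$. Hence (3) gives
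$$2^k\,\#\mathcal K\le Cn\mathcal R.$$
Using (2), Cauchy–Schwarz, and $\sum_{K\in\mathcal K}|K|\le1$, we obtain
$$\frac{|K_0|}2\le\sqrt v\sum_{K\in\mathcal K}\sum_{A\in\Pi_k(K)}\sqrt{|A|}\lesssim\rho^k\sqrt{v\,2^k\,\#\mathcal K}\lesssim\rho^k\sqrt{vn\mathcal R}.$$
Finally, $vn\mathcal R\lesssim n^{1-a/a_0}=n^{\varepsilon/a_0}$. Squaring gives
$$1\lesssim n^{\varepsilon/a_0-2\theta\log(1/\rho)}\le n^{-\theta\log(1/\rho)},$$
which fails for large $n$. □

*Proof of Theorem 3.6.* Every leaf satisfies $w_j\le h$ for all $j$. Since $B$ spans $\mathbb R^d$, its diameter is at most $Ch$.

Let $\mathcal N$ consist of $B$ and the coordinate vectors, and fix $\mathbf v\in\mathcal N$. The cube has width at least $1$ in direction $\mathbf v$. Cut $j$ is performed only when $w_j>h$. By Lemma A.1(b), it can change $w_{\mathbf v}$ only if $w_{\mathbf v}>h/C_0$. By Lemma A.1(a), the new width then exceeds $\alpha h/C_0$. Thus every cell has $w_{\mathbf v}\ge\alpha h/C_0$ for all $\mathbf v\in\mathcal N$. By (F1), every leaf contains a ball of radius $\alpha h/(C_0(d+1))$. In particular, there are $\mathcal O(h^{-d})$ leaves.

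For regression, we use the leafwise estimate
$$|A|\,\mathbb E\|\widehat{\boldsymbol\omega}_A-\boldsymbol\omega_A\|^2\le C(1/n+\lambda^2|A|)$$
of Anonymous (2026, equation (34)). Its proof requires only that $A$ be a convex body chosen independently of the data. Summing over leaves and adding the Taylor approximation error bounds the risk of a tree by $C(h^{2s}+h^{-d}/n+\lambda^2)\lesssim h^{2s}$. Convexity gives the same bound for the forest.

For classification, condition on $\Theta$. Let $U(\mathbf x)$ be the Euclidean distance between the tree's score vector and $(\eta_c(\mathbf x))_{c\le\tau}$. By (F3), the polynomial projection on a leaf is bounded in supremum norm. It reproduces Taylor polynomials, so it approximates each $\eta_c$ uniformly within $Ch^s$. Also $\|S-\mathrm{Id}\|\le\lambda\le h^s$ and $\nu_A\gtrsim nh^d=h^{-2s}$. Hence (6) and (F3) give
$$\mathbb E\,U(\mathbf x)^r\le C_rh^{sr}\qquad\text{for all }\mathbf x\text{ and }r\ge1.$$
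The tree's excess loss at $\mathbf x$ is at most $2U(\mathbf x)\mathbf 1\{2U(\mathbf x)\ge\Delta(\mathbf x)\}$. Taking $r=1$ and $r=\gamma+2$ bounds its expectation by $Ch^s\min\{1,(h^s/\Delta(\mathbf x))^{\gamma+1}\}$. The margin condition gives
$$\int\min\{1,(h^s/\Delta)^{\gamma+1}\}\,d\mathbf x\le\int_0^1C_{\rm margin}\big(h^st^{-1/(\gamma+1)}\big)^\gamma dt\lesssim h^{s\gamma}.$$
Each tree therefore has expected excess risk $\mathcal O(h^{s(1+\gamma)})$. The winning class receives at least $M/\tau$ votes. As in Anonymous (2026, equation (23)), the excess risk of the forest is thus at most $\tau$ times the average over its trees. □

*Proof of Proposition 4.1.* The first cut of $T_0$ produces two triangles with sides orthogonal to the three directions. In any such triangle, number the barycentric coordinates $y_1,y_2,y_3$ in the order of the next three cuts. The cut $y_1=1/2$ removes a corner triangle and leaves a trapezoid on which $y_2$ ranges over $[0,1]$. The cut $y_2=1/2$ removes another corner triangle and leaves a parallelogram on which $y_3$ ranges over $[0,1]$. The cut $y_3=1/2$ divides this into two triangles.

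Thus a triangle produces four triangles of the same kind, each with a quarter of its area, after $1,2,3,3$ levels. All cells are scaled copies of finitely many polygons, so their diameters and inradii are of order $|A|^{1/2}$. The sum $\Sigma_p$ of squared relative areas $p$ levels below a triangle satisfies
$$16\Sigma_p=\Sigma_{p-1}+\Sigma_{p-2}+2\Sigma_{p-3},\qquad p\ge3.$$
The sequence $z^{-p}$ satisfies the same recursion, whose coefficients are positive. Hence $\sum_{A\in\Pi_p^{T_0}}|A|^2\asymp z^{-p}$.

Let $p_n=\lfloor\log n/\log(2z)\rfloor$, so that $z^{-p_n}\asymp2^{p_n}/n\asymp n^{-\vartheta}$. Under $T_0$, the squared approximation error is at most $L^2\sum_A|A|\operatorname{diam}(A)^2\lesssim z^{-p}$. The leafwise estimate quoted above bounds the estimation error by $C(2^p/n+\lambda^2)$. Taking $p=p_n$ and $\lambda=1/n$ proves the upper bound.

For the lower bound, let $\psi\ne0$ be smooth, odd, and compactly supported in the open unit disc. Let $\mathbf c_A$ and $r_A$ be the center and radius of a largest disc in $A\in\Pi_p^{T_0}$. For a small fixed $c$, the function $f(\mathbf x)=c\sum_Ar_A\psi((\mathbf x-\mathbf c_A)/r_A)$ belongs to $\mathcal C^{0,1}$. It satisfies $P_{T_0}f=0$ and $\|f\|^2\asymp\sum_Ar_A^4\asymp z^{-p}$. By (4), $\mathcal R_n\gtrsim z^{-p}$, which settles the case $p\le p_n$.

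Now follow a branch chosen by fair coin tosses. The times between successive triangles are independent and equal $1,2,3$ with probabilities $1/2,1/4,1/4$. Their mean is $7/4$. By the law of large numbers, a proportion tending to one of the leaves at depth $p$ have area $4^{-(4/7+o(1))p}$. Since $4^{4/7}<2z$, at least half of the leaves at depth $p_n$ have area at least $1/n$ when $n$ is large. The left side of (3) does not decrease under refinement. Therefore $\mathcal R_n\gtrsim2^{p_n}/n$ for every $p\ge p_n$. □

## A.3 PROOFS OF THE AUXILIARY LEMMAS

*Proof of Lemma A.1.* (a) The lower child contains $\mathbf x_0+\alpha(K-\mathbf x_0)$, where $\mathbf x_0$ minimizes $\mathbf b_j^\top\mathbf x$ on $K$. For the upper child, use a maximizer and $\alpha\le1-\alpha$.

(b) Each edge of $K$ is orthogonal to $d-1$ independent vectors of $\mathcal N$, so only finitely many edge directions occur. Hence there is $C_*\ge1$ such that $\|\mathbf e\|\le C_*|\mathbf v^\top\mathbf e|$ for every edge vector $\mathbf e$ and every $\mathbf v\in\mathcal N$ with $\mathbf v^\top\mathbf e\ne0$.

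From any vertex, there is an edge path along which $\mathbf v^\top\mathbf x$ strictly increases until it reaches its maximum. This path has length at most $C_*w_{\mathbf v}(K)$. The same holds for the minimum. Put $C_0=C_*/\alpha$, so that under the hypothesis both paths have length at most $\alpha w_j(K)$. Started at a vertex minimizing $\mathbf b_j^\top\mathbf x$, they stay in the lower child. Started at a maximizing vertex, they stay in the upper child. Each child therefore attains both extremes of $\mathbf v^\top\mathbf x$. □

*Proof of Lemma A.2.* Translate the centroid of $K_m$ to the origin, and let $Q_m$ be the set on the right side of (a). The sets $Q_m$ are uniformly bounded. By (F1), both $-l_j(K_m)$ and $u_j(K_m)$ tend to infinity for $j\notin\mathcal J$. Thus $Q_m\subseteq K_m$ for large $m$. Since also $\pi K_m\subseteq Q_m$, this proves (a).

If $V=\mathbb R^d$, then $\mathcal J$ contains every index and the remaining claims are immediate. Otherwise, the fiber of $K_m$ over $\mathbf y\in Q_m$ is
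$$\{\mathbf x\in V^\perp:l_j(K_m)-\mathbf b_j^\top\mathbf y\le\mathbf b_j^\top\mathbf x\le u_j(K_m)-\mathbf b_j^\top\mathbf y\text{ for }j\notin\mathcal J\}.$$
It lies between the dilates by $1-\delta_m$ and $1+\delta_m$ of the fiber over the origin, where $\delta_m\to0$ does not depend on $\mathbf y$. All fiber volumes therefore agree up to a factor $1+o(1)$. A cut $j\in\mathcal J$ depends only on the projection to $V$ and has the same threshold for $K_m$ and $Q_m$. This proves (b).

For $j\notin\mathcal J$ and large $m$, Lemma A.1(b) shows that both children retain $l_i$ and $u_i$ for every $i\in\mathcal J$. Applying (a) to the children proves (c). □

*Proof of Lemma A.3.* We claim that there is $R_0$ such that every $B$-polytope $K$ with $w_{\rm dep}(K)\ge R_0w_{\min}(K)$ satisfies
$$w_{\min}(K')=w_{\min}(K)/2\qquad\text{for all }K'\in\Pi_q(K).$$
Otherwise there are counterexamples $K_m$ with $w_{\min}(K_m)=1$ and $w_{\rm dep}(K_m)\to\infty$. Pass to a subsequence on which the order, the next cut, and the offending branch are fixed, and every width converges in $[1,\infty]$. Let $\mathcal J$ index the finite limits. Then $B_{\mathcal J}$ is independent, so $\pi K_m$ is a parallelepiped for large $m$. By Lemma A.2, one cycle exactly halves each width with index in $\mathcal J$. The other widths still tend to infinity by Lemma A.1(a). This contradicts the choice of $K_m$ and proves the claim.

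One cycle multiplies $w_{\rm dep}$ by at most $1/2$. Hence the ratio $w_{\rm dep}/w_{\min}$ does not increase over a cycle that starts with ratio at least $R_0$. A single cut can at most double the ratio. It is therefore bounded over all descendants. □

*Proof of Lemma A.4.* Center each $K_m$ at its centroid and rescale so that $w_{\min}(K_m)=1$. Pass to a subsequence on which the next cut is fixed and every width converges in $[1,\infty]$. Let $\mathcal J$ index the finite limits. It is nonempty, and it is a proper subset if $w_{\max}(K_m)\to\infty$.

If $\alpha=1/2$, then $q>d$, and Lemma A.3 shows that $B_{\mathcal J}$ is dependent. Thus $(B_{\mathcal J},\alpha)$ is not dyadic, whatever the value of $\alpha$.

By Lemma A.2(a) and (F1), a further subsequence of $\pi K_m$ converges to a convex body $Q$ in $V$. Give $Q$ the cyclic order obtained by deleting the indices outside $\mathcal J$. Any finite branch below $Q$ lifts to a branch below $K_m$ by choosing the lower child at each deleted cut. By Lemma A.2 and continuity, the volume fraction of each cut below $Q$ is a limit of volume fractions at a fixed depth below $K_m$. It therefore equals $1/2$, so $Q$ is balanced. □

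*Proof of Lemma A.5.* Suppress the subscript $A$, and put $G=\nu^{-1}\sum_{i\in I_A}\boldsymbol\phi(\mathbf X_i)\boldsymbol\phi(\mathbf X_i)^\top$. Then $\mathbb EG=\mathrm{Id}$, $\mathbb E\mathbf Z=\boldsymbol\omega$, and $G_{11}=\#I_A/\nu$. By (F3), each entry of $\nu G$ and $\nu\mathbf Z$ is a sum over $i\in I$ of independent bounded variables with total variance at most $C\nu$. For $0<t\le1/4$, Bernstein's inequality shows that the event
$$\mathcal E_t=\{\|G-\mathrm{Id}\|\le t,\ \|\mathbf Z-\boldsymbol\omega\|\le t\}$$
fails with probability at most $Ce^{-c\nu t^2}$.

On $\mathcal E_t$, the leaf is nonempty and the normal equations read $(G+\lambda G_{11}J)\widetilde{\boldsymbol\omega}=\mathbf Z$. Multiplying by $S$ gives
$$(\mathrm{Id}+H)\widetilde{\boldsymbol\omega}=S\mathbf Z,\qquad H=S(G-\mathrm{Id})+(G_{11}-1)\lambda SJ.$$
Since $\|S\|\le1$ and $\|\lambda SJ\|\le1$, we have $\|H\|\le2t\le1/2$. Therefore
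$$\|\widetilde{\boldsymbol\omega}-S\mathbf Z\|\le4t\|\mathbf Z\|.\tag{11}$$
The vector $S\boldsymbol\omega$ lies in the projection ball. Nonexpansiveness and (11) give $\|\widehat{\boldsymbol\omega}-S\boldsymbol\omega\|\le Ct$ on $\mathcal E_t$. This distance is also bounded by a constant for every sample, including samples for which the leaf is empty. Integrating the tail bound proves (6). For classification, the same argument applies with one column of $\mathbf Z$ and $\boldsymbol\omega$ per class, using the Frobenius norm.

For (7), take $t=\nu^{-1/3}$ and note that $\boldsymbol\omega=\mathbf 0$. On $\mathcal E_t$, (11) gives $\|\widetilde{\boldsymbol\omega}\|\le t+4t^2\le1$. The projection is thus inactive, and $\|\widehat{\boldsymbol\omega}-S\mathbf Z\|^2\le16\nu^{-4/3}$. On the complement, we use $\|\widehat{\boldsymbol\omega}-S\mathbf Z\|\le C(1+\#I_A/\nu)$, whose fourth moment is bounded for $\nu\ge1$. By Cauchy–Schwarz, the complement contributes at most $Ce^{-c\nu^{1/3}}\lesssim\nu^{-4/3}$. □
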